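# THE FACTOR WIDTH AND THE SPARSEST DECOMPOSITIONS OF A COMPLETELY POSITIVE MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dickinson showed that a nonsingular completely positive matrix lies in the interior of the completely positive cone if and only if some nonnegative rank-one decomposition of it contains a strictly positive vector. We ask when every decomposition contains such a vector and, more generally, how many zeros each vector of a decomposition can be given. For a nonzero completely positive matrix of order $n$, let $s$ be the least $k$ for which there is a decomposition into vectors with at most $k$ nonzero entries. Let $r$ be the same quantity when negative entries are allowed, that is, the factor width. We determine all pairs $(r,s)$ which occur. Apart from $r=s$, they are those with $3\le r<s\le n-2$ and those with $n/2+1\le r<s=n-1$. In particular, a strictly positive vector is unavoidable exactly when $r=n$. For nonsingular matrices we express this condition through the eigenvalues of diagonal scalings.

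**Key words.** Completely positive matrices, Copositive matrices, Factor width, Cones of matrices.

**AMS subject classifications.** 15A23, 15B48.

**1. Introduction.** A symmetric matrix $U$ of order $n$ is *completely positive* if $U=\sum_i a_ia_i^T$ for finitely many $a_i\in\mathbb R^n_+$. We call such a sum a *decomposition* of $U$. If the $a_i$ are arbitrary real vectors, we call it a *signed decomposition*. The completely positive matrices form a proper cone $\mathcal C^*$, which is dual to the cone $\mathcal C$ of *copositive* matrices, those $A$ with $x^TAx\ge0$ for all $x\in\mathbb R^n_+$. A general reference is [1].

A vector is *$k$-sparse* if it has at most $k$ nonzero entries. Our notation is as follows:

- $\mathbb R^n_{++}$ is the set of strictly positive vectors, and $\langle A,B\rangle:=\operatorname{trace}(AB)$.
- $\mathcal S$, $\mathcal N$ and $\mathcal S_+$ are the cones of symmetric, symmetric nonnegative and positive semidefinite matrices.
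- $e_i$ is a unit vector, $\mathbf 1$ an all-ones vector and $J$ an all-ones matrix.
- $A(j)$ is $A$ with row and column $j$ deleted.
- $\mathcal P_k:=\{A\in\mathcal S\mid x^TAx\ge0\text{ for all $k$-sparse }x\in\mathbb R^n\}$.
- $\mathcal C_k:=\{A\in\mathcal S\mid x^TAx\ge0\text{ for all $k$-sparse }x\in\mathbb R^n_+\}$.
- $\mathcal P_k^*:=\{\sum_i a_ia_i^T\mid a_i\in\mathbb R^n\text{ is $k$-sparse for all }i\}$.
- $\mathcal C_k^*:=\{\sum_i a_ia_i^T\mid a_i\in\mathbb R^n_+\text{ is $k$-sparse for all }i\}$.

The last two cones are generated by compact sets of matrices of trace one. They are therefore closed, and are the duals of $\mathcal P_k$ and $\mathcal C_k$. For a nonzero $U$ in $\mathcal S_+$ or $\mathcal C^*$ respectively, the *factor width* and the *cp-width* are

$$\operatorname{fw}(U):=\min\{k\mid U\in\mathcal P_k^*\},\qquad \operatorname{cpw}(U):=\min\{k\mid U\in\mathcal C_k^*\}.$$

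Improving on Dür and Still [6], Dickinson [4, Theorem 3.5] proved that

$$\operatorname{int}(\mathcal C^*)=\Big\{\sum_{i=1}^m a_ia_i^T\ \Big|\ a_1\in\mathbb R^n_{++},\ a_i\in\mathbb R^n_+\ \forall i,\ \operatorname{span}\{a_1,\dots,a_m\}=\mathbb R^n\Big\}.\tag{1.1}$$

He also observed that an interior matrix can have further decompositions which are not of this form. Up to a scalar, his example is the matrix of order three

$$I+J=(e_1+e_2)(e_1+e_2)^T+(e_1+e_3)(e_1+e_3)^T+(e_2+e_3)(e_2+e_3)^T.$$

For $I+2J$ this cannot happen, since $2I-J\in\mathcal C_2$ and $\langle 2I-J,I+2J\rangle=-3$. Which matrices are, like this one, shown to be interior by *every* one of their decompositions? In our notation they are the nonsingular matrices with $\operatorname{cpw}(U)=n$. An obvious sufficient condition is $\operatorname{fw}(U)=n$, which does not involve nonnegativity at all. We are thus led to ask how far the two widths can differ.

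We shall answer this for every $n$. There are three regimes:

- If $\operatorname{cpw}(U)=n$, then $\operatorname{fw}(U)=n$.
- If $\operatorname{cpw}(U)=n-1$ and $n\ge4$, then $\operatorname{fw}(U)\ge\lceil n/2\rceil+1$, and this bound is attained.
- If $3\le\operatorname{cpw}(U)\le n-2$, then $\operatorname{fw}(U)\ge3$, and this bound is attained.

All intermediate values also occur (Theorem 5.2). It follows that the two widths agree on the whole completely positive cone if and only if $n\le5$.

Factor width was introduced by Boman, Chen, Parekh and Toledo [2], and recent work on it and its analogues for other cones includes [7, 10]. The closest comparison of the two widths that we know is the identity $\mathcal C_2^*=\mathcal P_2^*\cap\mathcal N$ of Gouveia, Pong and Saee [8, Proposition 1]. They use $\mathcal C_2^*$ as an inner approximation of $\mathcal C^*$, and mention $\mathcal C_3^*$ and $\mathcal C_4^*$ as alternatives. The cone $\mathcal P_{n-1}^*$ is studied by Johnston, Russo and Sikora [11]. They give an eigenvalue condition which is sufficient for membership, and is also necessary for circulant matrices. We shall show that it is necessary for every positive definite matrix after a suitable diagonal scaling.

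While the proof of (1.1) uses the zeros of a quadratic form, we will mainly need the set on which a form is negative.

**2. The negative set of a quadratic form.**

DEFINITION 2.1. The *negative set* of $A\in\mathcal S$ is $\mathcal W^A:=\{y\in\mathbb R^n\mid y^TAy<0\}$.

If $y,z\in\mathcal W^A$ and $y^TAz\le0$, then the form is negative on the whole segment $[y,z]$. Consequently,

$$y,z\in\mathcal W^A\ \Rightarrow\ [y,z]\subseteq\mathcal W^A\ \text{ or }\ [y,-z]\subseteq\mathcal W^A.\tag{2.1}$$

Note also that $A\in\operatorname{int}(\mathcal C_k)$ if and only if $x^TAx>0$ for all nonzero $k$-sparse $x\in\mathbb R^n_+$.

Our first lemma belongs to the classical theory of almost copositive matrices [3, 13]. We include a short proof.

LEMMA 2.2. *Let $n\ge2$ and $A\in\mathcal C_{n-1}\setminus\mathcal C$. Then $\mathcal W^A\subseteq\mathbb R^n_{++}\cup-\mathbb R^n_{++}$, and so $A\in\mathcal P_{n-1}$. If also $A\in\operatorname{int}(\mathcal C_{n-1})$, then every $A(j)$ is positive definite.*

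*Proof.* The set $\mathcal W^A$ meets $\mathbb R^n_+$ but not its boundary, so it contains some $y\in\mathbb R^n_{++}$. A segment in $\mathcal W^A$ starting at $y$ cannot leave $\mathbb R^n_{++}$, and (2.1) gives the first statement. For the second, apply the first to $A-\varepsilon I$ with $\varepsilon>0$ small. ◻

We want a counterpart of this for $\mathcal C_{n-2}$. The next lemma tells us when a matrix can be moved into $\mathcal P_r$ by lowering a single off-diagonal pair of entries.

LEMMA 2.3. *Let $n\ge4$, let $r$ be an integer with $2\le r\le(n+1)/2$, and let $i\ne j$. Suppose that $A\in\mathcal S$ satisfies*

$$y_iy_j\ne0\quad\text{for every }y\in\mathcal W^A\text{ with at least two zero entries}.\tag{2.2}$$

*Then $y_iy_j$ is nonzero and has the same sign for all $r$-sparse $y\in\mathcal W^A$. If no such $y$ has $y_iy_j>0$, then $A\in\mathcal P_r+\mathcal N$.*

*Proof.* Let $y,z\in\mathcal W^A$ be $r$-sparse. As $r\le n-2$, both supports contain $i$ and $j$. Their union thus has at most $2r-2\le n-1$ elements, so $y_l=z_l=0$ for some $l\notin\{i,j\}$. By (2.1), after replacing $z$ by $-z$ if necessary, we have $[y,z]\subseteq\mathcal W^A$. Entry $l$ vanishes on this segment, so by (2.2) entries $i$ and $j$ never do. Hence $y_iy_j$ and $z_iz_j$ have the same sign.

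Now let $A_t=A-t(e_ie_j^T+e_je_i^T)$. Its form agrees with that of $A$ wherever $y_iy_j=0$, so $A_t$ also satisfies (2.2). Let $T_+$ be the set of $t\ge0$ for which $\mathcal W^{A_t}$ contains an $r$-sparse $y$ with $y_iy_j>0$. Define $T_-$ likewise, with $y_iy_j<0$.

These sets are open in $[0,\infty)$, and they are disjoint by the first part. We have $0\notin T_+$ by assumption, while $y=e_i+e_j$ shows that $T_+$ contains all large $t$. As $[0,\infty)$ is connected, some $t\ge0$ lies in neither set. For this $t$ we have $A_t\in\mathcal P_r$. ◻

THEOREM 2.4. *Let $n\ge4$ and let $r$ be an integer with $2\le r\le(n+1)/2$. Then*

$$\operatorname{int}(\mathcal C_{n-2})\setminus\mathcal C\ \subseteq\ \mathcal P_r+\mathcal N.$$

*Proof.* Take $A\in\operatorname{int}(\mathcal C_{n-2})\setminus\mathcal C$, and let $L=\{j\mid A(j)\text{ is not copositive}\}$. Lemma 2.2 applied to $A(j)$ gives

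$$j\in L,\ y\in\mathcal W^A,\ y_j=0\ \Rightarrow\ \text{the other entries of $y$ are nonzero and of one sign}.\tag{2.3}$$

*Case 1: $L=\emptyset$.* Here $A\in\mathcal C_{n-1}\setminus\mathcal C$, so $A\in\mathcal P_{n-1}\subseteq\mathcal P_r$.

*Case 2: $|L|\ge2$.* By (2.3), condition (2.2) holds for all distinct $i,j\in L$. We may assume that there is an $r$-sparse $y\in\mathcal W^A$, as otherwise $A\in\mathcal P_r$. Its entries indexed by $L$ are nonzero. If two of them have opposite signs, then the two parts of Lemma 2.3 finish the proof. Suppose therefore, for a contradiction, that $y_l>0$ for all $l\in L$.

Fix distinct $i,j\in L$. By Lemma 2.2, deleting rows and columns $i$ and $j$ from $A$ leaves a positive definite matrix. The form of $A$ is thus strictly convex on $\{x\mid x_i=\alpha,\ x_j=\beta\}$, and its minimiser $p(\alpha,\beta)$ on this set depends linearly on $(\alpha,\beta)$.

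As $j\in L$, some vector in $\mathcal W^A$ has entry $j$ equal to zero, and by (2.3) it can be scaled to have entry $i$ equal to one. Hence $p(1,0)\in\mathcal W^A$. By (2.3) again, all entries of $p(1,0)$ other than entry $j$ are positive. The same holds for $p(0,1)$ with $i$ in place of $j$. It follows that $p:=p(y_i,y_j)\in\mathbb R^n_{++}$.

By convexity, $[p,y]\subseteq\mathcal W^A$. Since $y$ has a zero entry, this segment contains some $x\ge0$ with $x_l=0$ for some $l$. Then $l\in L$. But this gives $p_l>0$ and $y_l>0$, contradicting $x_l=0$.

*Case 3: $|L|=1$.* Say $L=\{n\}$. Put $M=A(n)$ and

$$\mu=\min\{(x,1)^TA(x,1)\mid x\in\operatorname{bd}(\mathbb R^{n-1}_+)\},\qquad A'=A-\mu e_ne_n^T.$$

The minimum is attained, because $x^TMx\ge c\|x\|^2$ on $\operatorname{bd}(\mathbb R^{n-1}_+)$ for some $c>0$. As $L=\{n\}$, we have $\mu\ge0$. By the choice of $\mu$, the matrix $A'(j)$ is copositive for every $j<n$.

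Suppose first that every minimiser has exactly one zero entry. Then $A'\in\operatorname{int}(\mathcal C_{n-2})$, and so $A'-\varepsilon e_ne_n^T\in\operatorname{int}(\mathcal C_{n-2})$ for small $\varepsilon>0$. The set $L$ of this last matrix contains $n$ and the position of the zero of any minimiser. By Case 2 the matrix lies in $\mathcal P_r+\mathcal N$, and hence so does $A$.

Suppose instead that a minimiser $x$ has at least two zero entries. Let $u=(x,1)$ and $g=A'u$, so that $g^Tu=0$. For each $l$ and $t\ge0$, the nonnegative vector $u+te_l$ has a zero among its first $n-1$ entries. The form of $A'$ is therefore nonnegative on it, and letting $t\to0$ gives $g_l\ge0$.

Writing $y=(\bar y,y_n)$ as $(\bar y-y_nx,0)+y_nu$, we obtain

$$y^TA'y=(\bar y-y_nx)^TM(\bar y-y_nx)+2y_n\,g^Ty.$$

Let $A''\in\mathcal S$ be the matrix of the first term on the right. Then $A-A''\in\mathcal N$, and Lemma 2.2 applied to $M$ gives

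$$y\in\mathcal W^{A''}\ \Rightarrow\ \bar y-y_nx\in\mathbb R^{n-1}_{++}\cup-\mathbb R^{n-1}_{++}.$$

Choose $i$ with $x_i=0$, and let $y\in\mathcal W^{A''}$. This implication shows that $y_i\ne0$, and that if $y_n=0$ then $y$ has no other zero entry. Thus $A''$ satisfies (2.2) for the pair $i,n$. Moreover, if $y_i>0$ and $y_n>0$, then $\bar y>y_nx\ge0$, so $y$ is not $r$-sparse. Lemma 2.3 now gives $A''\in\mathcal P_r+\mathcal N$, and hence $A\in\mathcal P_r+\mathcal N$. ◻

**3. Matrices which need a strictly positive vector.** We can now answer our first question. Complete positivity need not be assumed here, as it follows from full factor width.

THEOREM 3.1. *For $n\ge2$ and nonzero $U\in\mathcal S_+\cap\mathcal N$, the following are equivalent:*

(a) *$U\in\mathcal C^*$, and every decomposition of $U$ contains a strictly positive vector.*

(b) $\operatorname{fw}(U)=n$.

*When they hold, $U=BB^T$ for some entrywise positive $B$ with $\operatorname{rank}U$ columns. If $U$ is also nonsingular, then $U\in\operatorname{int}(\mathcal C^*)$.*

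*Proof.* If (a) holds, then $U\notin\mathcal C_{n-1}^*$, so $\langle A,U\rangle<0$ for some $A\in\mathcal C_{n-1}$. As $U\in\mathcal C^*$, this $A$ is not copositive. Lemma 2.2 gives $A\in\mathcal P_{n-1}$, and so $U\notin\mathcal P_{n-1}^*$.

If (b) holds, take $A\in\mathcal P_{n-1}$ with $\langle A,U\rangle<0$. We spread this value evenly over a signed decomposition, as is done in [12]. Write $U=BB^T$, where $B$ has $\operatorname{rank}U$ columns. Every real symmetric matrix is orthogonally similar to one with constant diagonal. After multiplying $B$ on the right by an orthogonal matrix, we may thus assume that $B^TAB$ has constant diagonal. Its trace is negative, so all columns of $B$ lie in $\mathcal W^A$.

No vector in $\mathcal W^A$ has a zero entry. By (2.1), after changing the signs of some columns, all columns of $B$ have the same sign pattern. As $U\ge0$, this pattern is constant, and we may take $B>0$. Hence $U\in\mathcal C^*$, and the rest of (a) is immediate from (b). The last statement follows from (1.1). ◻

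Condition (b) fails exactly when $U$ is a sum of $n$ positive semidefinite matrices, the $j$th of which has a zero $j$th row. This is a semidefinite feasibility problem. There is also a more explicit criterion. For $V\in\mathcal S_+$ with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_n^2$, where $\sigma_i\ge0$, let

$$\delta(V):=\sigma_1-\sigma_2-\dots-\sigma_n.$$

The "only if" part of the next theorem is essentially [11, Theorem 5.1], where it is stated for matrices with unit diagonal. We include a proof for completeness.

THEOREM 3.2. *Let $n\ge2$ and let $U$ be positive definite. Then $\operatorname{fw}(U)=n$ if and only if $\delta(DUD)>0$ for every diagonal matrix $D$ with positive diagonal.*

*Proof.* Suppose that $\operatorname{fw}(U)=n$. Such scalings preserve the factor width, so it suffices to show that $\delta(U)>0$. Take $A\in\mathcal P_{n-1}$ with $\langle A,U\rangle<0$. Adding a small multiple of $I$, we may assume that every $A(j)$ is positive definite. By interlacing, $A$ has eigenvalues $-a_1<0<a_2\le\dots\le a_n$.

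As $(A^{-1})_{jj}=\det A(j)/\det A<0$, taking the trace gives $\sum_{i\ge2}1/a_i<1/a_1$. The trace inequality for symmetric matrices gives $-a_1\sigma_1^2+\sum_{i\ge2}a_i\sigma_i^2\le\langle A,U\rangle<0$. Therefore

$$\Big(\sum_{i\ge2}\sigma_i\Big)^2\le\Big(\sum_{i\ge2}a_i\sigma_i^2\Big)\Big(\sum_{i\ge2}\frac1{a_i}\Big)<\sigma_1^2.$$

For the converse, minimise $\delta(DUD)$ over the compact set of nonnegative diagonal $D$ with $\operatorname{trace}(D^2)=1$. We claim that a minimiser is nonsingular. The matrix $DUD$ has the same eigenvalues as $C=U^{1/2}D^2U^{1/2}$. Replacing $D^2$ by $(1-t)D^2+(t/n)I$ replaces $C$ by $(1-t)C+(t/n)U$. If $D$ is singular, this raises $\sigma_n$ from zero to at least $c\sqrt t$ for some $c>0$. It raises $\sigma_1$ by at most $O(t)$, since $\sigma_1>0$, and it lowers no $\sigma_i$ by more than $O(t)$. Thus $\delta$ decreases for small $t>0$, which proves the claim.

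Let $D$ be a minimiser, and write $V=DUD=\sum_i\sigma_i^2v_iv_i^T$ with the $v_i$ orthonormal. By assumption $\delta(V)>0$, so $\sigma_1>\sigma_2$. Put

$$B=\sigma_1v_1v_1^T-\sum_{i\ge2}\sigma_iv_iv_i^T,\qquad\text{so that } B^2=V.$$

The function $\delta(V)=2\sigma_1-\operatorname{trace}(V^{1/2})$ is differentiable at $V$, with gradient $\frac12B^{-1}$. If we multiply $D_{jj}$ by $1+t$, the derivative of $V$ at $t=0$ is $e_je_j^TV+Ve_je_j^T$, and so that of $\delta$ is $B_{jj}$. By homogeneity, $D$ is a stationary point of $\delta(DUD)/\sqrt{\operatorname{trace}(D^2)}$. This gives

$$B_{jj}=\delta(V)D_{jj}^2>0\quad\text{for all }j.$$

The matrix $A=-B^{-1}$ has one negative and $n-1$ positive eigenvalues, and $\det A(j)=-B_{jj}\det A>0$. By interlacing, every $A(j)$ is positive definite, so $A\in\mathcal P_{n-1}$. Finally, $\langle A,V\rangle=-\operatorname{trace}B=-\delta(V)<0$. Hence $\operatorname{fw}(U)=\operatorname{fw}(V)=n$. ◻

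For the example from [4] we have $\delta(I+J)=2-1-1=0$, so it only just fails this criterion.

**4. Decompositions with two zeros in each vector.** Theorem 3.1 says that nonnegativity costs nothing if we ask for one zero in each vector. For two zeros we have the following.

THEOREM 4.1. *Let $n\ge4$ and let $U\in\mathcal C^*$ be nonzero. If $\operatorname{fw}(U)\le(n+1)/2$, then $\operatorname{cpw}(U)\le n-2$.*

*Proof.* Otherwise $\langle A,U\rangle<0$ for some $A\in\mathcal C_{n-2}$. Adding a small multiple of $I$, we may assume that $A\in\operatorname{int}(\mathcal C_{n-2})$. As $U\in\mathcal C^*$, we have $A\notin\mathcal C$. Theorem 2.4 with $r=\lfloor(n+1)/2\rfloor$ gives $A\in\mathcal P_r+\mathcal N$. Since $U\in\mathcal P_r^*\cap\mathcal N$, we get $\langle A,U\rangle\ge0$, a contradiction. ◻

The bound $(n+1)/2$ came from counting supports in Lemma 2.3. We next show that it is exact.

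THEOREM 4.2. *Let $n\ge4$ and let $r$ be an integer with $n/2+1\le r\le n-1$. Then there is a $U\in\mathcal C^*$ with $\operatorname{fw}(U)=r$ and $\operatorname{cpw}(U)=n-1$.*

*Proof.* Put $p=r-1$, and split the coordinates into blocks of sizes $p$, $n-r$ and $1$. Let $y=(\mathbf 1,0,-1)$ and $z_i=(e_i,\mathbf 1,p)$ for $i=1,\dots,p$, and define

$$U=p\,yy^T+\sum_{i=1}^pz_iz_i^T=\begin{pmatrix}I+pJ&J&0\\ J&pJ&p^2\mathbf 1\\ 0&p^2\mathbf 1^T&p^3+p\end{pmatrix}.$$

The vector $y$ has $r$ nonzero entries, and each $z_i$ has $n-r+2\le r$. Thus $\operatorname{fw}(U)\le r$.

Let $\kappa=p^2+1$ and $w=(0,p\mathbf 1,\kappa)$. For $a\in\mathbb R^p$, let $\hat a=(a,\kappa^{-1}(\mathbf 1^Ta)\mathbf 1,0)$. Comparing blocks shows that

$$U=\sum_{i=1}^p\hat e_i\hat e_i^T+p\,\hat{\mathbf 1}\hat{\mathbf 1}^T+\frac p\kappa\,ww^T.$$

Hence $U\in\mathcal C^*_{n-1}$, and every vector in the range of $U$ has the form $\hat a+tw$.

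Now let $U=\sum_kb_kb_k^T$ be any signed decomposition. Its vectors lie in the range of $U$, so $b_k=\hat a_k+t_kw$, where $\sum_ka_ka_k^T=I+pJ$. As

$$\langle(p-1)I-J,\ I+pJ\rangle=-2p<0,$$

some $k$ has $(\mathbf 1^Ta_k)^2>(p-1)\|a_k\|^2$. This $a_k$ has a nonzero sum and, by the Cauchy–Schwarz inequality, no zero entry. If $t_k\ne0$, the last entry of $b_k$ is nonzero. If $t_k=0$, every entry of its middle block is nonzero. In both cases $b_k$ has at least $p+1$ nonzero entries, so $\operatorname{fw}(U)=r$.

If the decomposition is nonnegative, the zero block of $U$ forces $t_k=0$. Then $b_k$ has $n-1$ positive entries, so $\operatorname{cpw}(U)=n-1$. ◻

**5. The possible pairs of widths.** One might expect a similar linear bound for three zeros in each vector. We will see that there is none, and that even factor width three is not enough.

We use the following matrices of Hildebrand [9], see also [5]. Let $\theta\in\mathbb R^5_{++}$ with $\sum_j\theta_j<\pi$. Let $T(\theta)$ be the symmetric matrix of order five with unit diagonal and

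$$T_{j,j+1}=-\cos\theta_j,\qquad T_{j-1,j+1}=\cos(\theta_{j-1}+\theta_j),$$

where indices are taken modulo five. Then $T(\theta)$ is copositive. Its *zeros*, meaning the $x\ge0$ with $x^TT(\theta)x=0$, are precisely the nonnegative multiples of the five vectors

$$u_j(\theta)=\sin\theta_j\,e_{j-1}+\sin(\theta_{j-1}+\theta_j)\,e_j+\sin\theta_{j-1}\,e_{j+1}.$$

LEMMA 5.1. *For every $m\ge1$ there are a completely positive matrix $U$ of order $m+4$ and a vector $z\ge0$ with support $\{1,\dots,m+2\}$ such that:*

(i) *$U$ and its leading principal submatrix of order three both have factor width three.*

(ii) *Some decomposition of $U$ consists of a multiple of $z$ and of $3$-sparse vectors.*

(iii) *Every decomposition of $U$ contains a positive multiple of $z$.*

*Proof.* Write vectors in $\mathbb R^{m+4}$ as $x=(x_1,x_2,w,x_4,x_5)$ with $w\in\mathbb R^m$, and put $\bar x=(x_1,x_2,\mathbf 1^Tw,x_4,x_5)$. Let $\Delta=\{w\ge0\mid\mathbf 1^Tw=1\}$.

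*Step 1: a copositive matrix.* Choose $\pi/6=\alpha_1<\dots<\alpha_m<\pi/3$, and let

$$\theta^i=(\pi/6,\ \pi/6,\ \alpha_i,\ \pi/6,\ \pi/6).$$

Obtain $H_i$ from $T(\theta^i)$ by raising the entries $(2,4)$ and $(4,2)$ from $\cos(\pi/6+\alpha_i)$ to $1/2$. Then $H_1=T(\theta^1)$, and the $H_i$ agree outside their third row and column. So there is a symmetric $A$ of order $m+4$ whose principal submatrix for $(x_1,x_2,w_i,x_4,x_5)$ is $H_i$ for each $i$, and whose principal submatrix for $w$ is $J$. For $x\ge0$ with $w\ne0$,

$$x^TAx=\sum_{i=1}^m\frac{w_i}{\mathbf 1^Tw}\,\bar x^TH_i\bar x\ \ge\ \sum_{i=1}^m\frac{w_i}{\mathbf 1^Tw}\,\bar x^TT(\theta^i)\bar x\ \ge\ 0.\tag{5.1}$$

By continuity, $A$ is copositive.

*Step 2: its zeros.* Let $v_j^i\in\mathbb R^{m+4}$ be $u_j(\theta^i)$ with its third entry placed at $w_i$, and with the rest of $w$ equal to zero. The $3$-sparse vectors in

$$Z=\{v_1^1,v_3^1,v_5^1\}\cup\{v_4^1,\dots,v_4^m\}$$

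are zeros of $A$. So are the vectors

$$z(w)=(1,\sqrt3,w,0,0),\qquad w\in\Delta,$$

since $(1,\sqrt3,1,0,0)=2u_2(\theta^i)$ is a zero of every $H_i$.

Conversely, let $x$ be a zero of $A$ with $w\ne0$. By (5.1), for each $i$ with $w_i>0$ the vector $\bar x$ is a positive multiple of $u_j(\theta^i)$, where $j\in\{2,3,4\}$ is determined by the support of $\bar x$. If $j=2$, then $x$ is a positive multiple of a vector in $z(\Delta)$. If $j\in\{3,4\}$, then $x_1=0$, and the ratio of entries $j-1$ and $j+1$ of $\bar x$ determines $\sin\alpha_i$, and hence $i$. Thus every zero of $A$ which is not a positive multiple of a vector in $z(\Delta)$ satisfies

$$x_1w_i=0\ \text{ for all }i,\qquad w_iw_l=0\ \text{ for all }i\ne l.\tag{5.2}$$

*Step 3: factor width three.* For $\lambda>0$ and $w\in\Delta$, let

$$U(\lambda,w)=\lambda\,z(w)z(w)^T+\sum_{v\in Z}vv^T.$$

We claim that $U(\lambda,e_1)\in\operatorname{int}(\mathcal P_3^*)$. All vectors in its definition are $3$-sparse. It therefore suffices to show that if the form of some $P\in\mathcal P_3$ vanishes on all of them, then $P=0$.

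Let $P_0$ be the principal submatrix of $P$ for $(x_1,x_2,w_1,x_4,x_5)$. Its form vanishes on the five cyclic shifts of $(1,\sqrt3,1,0,0)$. Averaging $P_0$ over cyclic shifts gives a circulant in $\mathcal P_3$ with the same property, say with first row $(a,b,c,c,b)$. Its leading block of order three is positive semidefinite, and so annihilates $(1,\sqrt3,1)$. This gives $b=-\sqrt3a/2$ and $c=a/2$. The value of the form at $(1,1,0,-1,0)$ is then

$$3a+2b-4c=(1-\sqrt3)a,$$

which forces $a=0$. Hence $P_0$ has zero diagonal. In a matrix from $\mathcal P_3$, a zero diagonal entry forces a zero row. The vectors $v_4^i$ now show that the remaining diagonal entries of $P$ vanish too. Thus $P=0$, as claimed.

As $\lambda\to\infty$, the leading block of order three of $U(\lambda,e_1)/\lambda$ tends to a rank-one matrix with no zero entry, which lies outside the closed cone $\mathcal P_2^*$. Fix $\lambda$ so large that this block has factor width three. Both properties persist under small changes of $w$. So we can fix a strictly positive $w^*\in\Delta$ for which $U=U(\lambda,w^*)$ satisfies (i). Property (ii) holds with $z=z(w^*)$.

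*Step 4: the vector $z$ is unavoidable.* We have $\langle A,U\rangle=0$, so every vector in a decomposition of $U$ is a zero of $A$ [4, Theorem 2.3]. Let $c_kz(w^k)$, with $c_k>0$ and $w^k\in\Delta$, be those vectors of the decomposition which have this form. By (5.2), no others contribute to the entries of $U$ in positions $(x_1,w_i)$, or in positions $(w_i,w_l)$ with $i\ne l$. Hence

$$\sum_kc_k^2w^k_i=\lambda w_i^*,\qquad\sum_kc_k^2w_i^kw_l^k=\lambda w_i^*w_l^*\quad(i\ne l).$$

Summing the first equation over $i$ gives $\sum_kc_k^2=\lambda$. On $\Delta$ we have $w_i^2=w_i-\sum_{l\ne i}w_iw_l$, so the second equation also holds for $i=l$. Therefore

$$\sum_kc_k^2\|w^k-w^*\|^2=\lambda\|w^*\|^2-2\lambda\|w^*\|^2+\lambda\|w^*\|^2=0.$$

The sum is nonempty because $\lambda>0$, and every $w^k$ equals $w^*$. This proves (iii). ◻

We are now ready to give the full classification.

THEOREM 5.2. *Let $n,r,s$ be positive integers. There is a nonzero completely positive matrix $U$ of order $n$ with $\operatorname{fw}(U)=r$ and $\operatorname{cpw}(U)=s$ if and only if one of the following holds:*

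(a) $r=s\le n$.

(b) $3\le r<s\le n-2$.

(c) $n/2+1\le r<s=n-1$.

*Every such pair with $r\ge2$ is attained in $\operatorname{int}(\mathcal C^*)$.*

*Proof.* We always have $r\le s\le n$. Suppose that $r<s$. Matrices of factor width one are diagonal, and $\mathcal P_2^*\cap\mathcal N=\mathcal C_2^*$ by [8, Proposition 1], so $r\ge3$. Theorem 3.1 gives $s\le n-1$, and in particular $n\ge5$. If $s=n-1$, then Theorem 4.1 gives $2r\ge n+2$. The conditions are therefore necessary.

The pairs in (a) are attained by $aa^T$, where $a\ge0$ has $r$ positive entries. Those in (c) are attained by Theorem 4.2.

For (b), take $U$ and $z$ from Lemma 5.1 with $m=s-r+1$. Let $R:\mathbb R^{m+4}\to\mathbb R^n$ append to a vector $r-3$ copies of its first entry, followed by $n-s-2$ zeros. Every vector in a signed decomposition of $RUR^T$ lies in the range of the injective map $R$. The signed decompositions of $RUR^T$ are thus exactly the images of those of $U$, and the same is true of the nonnegative ones.

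The image of a $3$-sparse vector is $r$-sparse. By (i), every signed decomposition of $U$ contains a vector whose first three entries are nonzero, and its image has at least $r$ nonzero entries. Hence $\operatorname{fw}(RUR^T)=r$. The vector $Rz$ has $m+2+r-3=s$ positive entries, so (ii) and (iii) give $\operatorname{cpw}(RUR^T)=s$.

Finally, let $V$ attain a pair with $r\ge2$. The matrix

$$G=\sum_{i\le j}(e_i+e_j)(e_i+e_j)^T=(n+2)I+J$$

lies in $\mathcal C_2^*$, and by (1.1) also in $\operatorname{int}(\mathcal C^*)$. For $\varepsilon>0$, the matrix $V+\varepsilon G$ is therefore interior, and neither of its widths exceeds that of $V$. As $\mathcal P_{r-1}^*$ and $\mathcal C_{s-1}^*$ are closed, neither width drops when $\varepsilon$ is small. ◻

COROLLARY 5.3. *For $1\le k\le n$, we have $\mathcal C_k^*=\mathcal C^*\cap\mathcal P_k^*$ if and only if $k\le2$, or $k\ge n-1$, or $n\le5$.*

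*Proof.* Equality fails exactly when some pair in Theorem 5.2 has $r\le k<s$. This is impossible for $k\le2$ and for $k\ge n-1$. For $n\le5$ there are no pairs of type (b) or (c). For $n\ge6$, the pair $(3,n-2)$ covers $3\le k\le n-3$, and the pair $(n-2,n-1)$ covers $k=n-2$. ◻

The two widths thus first differ in order six. There, Theorem 4.2 gives the matrix

$$\begin{pmatrix}4&3&3&1&1&0\\3&4&3&1&1&0\\3&3&4&1&1&0\\1&1&1&3&3&9\\1&1&1&3&3&9\\0&0&0&9&9&30\end{pmatrix}=BB^T,\qquad B=\begin{pmatrix}1&0&0&\sqrt3\\0&1&0&\sqrt3\\0&0&1&\sqrt3\\1&1&1&0\\1&1&1&0\\3&3&3&-\sqrt3\end{pmatrix}.$$

It is completely positive, and each column of $B$ has two zeros. Nevertheless, every nonnegative factor of it has a column with only one.
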